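# Optimal entropic uncertainty relations for random-matrix scrambling with few time reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does scrambling make measurement outcomes uncertain? Yunger Halpern, Bartolotta, and Pollack bounded the entropies of measurements of local observables $V$ and $W(t)$, and they saw the bound rise at the scrambling time. Yet their bound loses one bit per qubit, and scrambled qubit observables can still share approximate eigenstates. We show that the uncertainty is controlled by the number $L$ of time reversals used to prepare the state. We model the $N$-qubit evolution with a circular random matrix. We allow every preparation of up to $2^{N/8}$ operations, designed with full knowledge of the matrix. For fixed $L$ and $N\to\infty$, we determine exactly which statistics can be prepared. Single-qubit $\sigma^z$ observables obey the Maassen–Uffink relations with the optimal overlap $\cos^2[\pi/(2D+4)]$. Here $D=L$ for Haar-random evolutions, and $D=2L$ for time-reversal-symmetric ones. For weak detectors of the type those authors simulated, we find the optimal bound's rise to within a factor of two. Under Haar-random evolution, a quantum memory does not help one guess the outcomes, even if decoded with exponentially many further reversals. Under time-reversal symmetry, one backward evolution of the memory enables perfect guessing.

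---

How hard is it to make two scrambled observables certain at once? Let $V$ and $W$ be local observables of a many-body system. Let $U$ be the time-evolution operator, and let $W(t):=U^\dagger WU$. Scrambling makes $V$ and $W(t)$ fail to commute, as the out-of-time-ordered correlator (OTOC) registers. Yunger Halpern, Bartolotta, and Pollack (YBP) proposed that entropic uncertainty relations register the same disagreement [1]. They proved such relations for weak and strong measurements. They also asked whether the bound could be strengthened and how a quantum memory would affect it.

An obstacle confronts any strengthening. After Haar-random evolution, two single-qubit observables are nearly certain in some common state. No relation valid for all states can exclude that state. But could an experimentalist prepare it?

We prove that she needs many time reversals, and we compute what each reversal buys. We draw $U$ from the circular unitary or circular orthogonal ensemble. The experimentalist may know $U$, entangle many copies of the system, and perform $2^{N/8}$ operations. Only her number of switches between $U$ and $U^\dagger$ is otherwise limited. At large $N$, her possible statistics reduce to those of an explicit finite-dimensional space (Theorem 1). Optimal relations of Maassen–Uffink type follow (Theorem 2). So do two-sided bounds for YBP's measurements with a phase-type detector (Theorem 3) and relations with memory (Theorem 4).

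Section I reviews earlier work, and Sec. II motivates the result. Section III states the main theorems. Sections IV and V treat weak measurements and memory. Proofs appear in the appendices.

## I. Background

### A. Entropic uncertainty relations

Let $\{M_x\}$ and $\{M'_y\}$ be positive operator-valued measures (POVMs). In every state, their outcomes' Rényi entropies obey [2, 3]

$$H_\alpha(M)+H_\beta(M')\ge-\log c,\qquad c:=\max_{x,y}\Big\|\sqrt{M_x}\sqrt{M'_y}\Big\|^2. \tag{1}$$

The orders $\alpha,\beta\in[1/2,\infty]$ are *conjugate*: $1/\alpha+1/\beta=2$. Logarithms are base-2.

YBP apply (1) to two measurement sequences. They bound $c$ with a trace, in which the OTOC quasiprobability appears. The trace costs $N-1$ bits.

Haar-random *bases* obey strong uncertainty relations, whose sharp asymptotics are now known [4]. Local observables are highly degenerate, however. The angles between two random half-dimensional subspaces fill $[0,\pi/2]$ [5]. Hence $c\to1$ for single-qubit $V$ and $W(t)$. Ermakov and Fine constructed related states, in which a spin revives at a chosen time [6].

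### B. Time reversal as a resource

Cotler, Schuster, and Mohseni separated experiments that can apply $U^\dagger$ from memoryless experiments that cannot [7]. Later works prove further lower bounds for forward-only experiments [8]. Those results contrast the presence of time reversal with its absence. We need an exact answer at each number of reversals.

Our main tool is Ma and Huang's path-recording oracle [9]. It has been extended to transposed queries and related to representation theory [10]. We derive the version we need, to cover symmetric matrices. The idea of bounding chain lengths in an oracle's record comes from proofs of sequential work [11].

## II. Intuitive construction of the relations

Let $V$ and $W$ be Pauli operators. Prepare a $W=1$ eigenstate, and evolve it backward. The result, $|\phi\rangle$, has $W(t)=1$, while $V$ is uniformly random.

Scrambling makes $V|\phi\rangle$ nearly orthogonal to $|\phi\rangle$. The state $(|\phi\rangle+V|\phi\rangle)/\sqrt2$ has $V=1$, and it has $W(t)=1$ with probability $3/4$. One reversal has raised the overlap from $1/2$ to $3/4$.

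Further reversals make $W(t)V|\phi\rangle$, $VW(t)V|\phi\rangle$, and so on available. These vectors act as sites of a chain, along which $V$ and $W(t)$ hop. A common eigenstate would spread uniformly along the chain. Confinement to about $D$ sites should leave an error probability of order $1/D^2$, as for a particle in a box.

Could entangled copies build a long chain in parallel? We show that they cannot. Each run of same-direction evolutions adds at most one link. Time-reversal symmetry changes the count: if $U^T=U$, evolving an entangled partner extends the chain's other end.

## III. Formalization of the relations

### A. Setup

The system $S$ consists of $N$ qubits, and $d:=2^N$. Each of $V$ and $W$ reads $\log q$ qubits in the $\sigma^z$ basis, for a fixed $q\ge 2$. Outcome $a\in\mathbb Z_q$ corresponds to the eigenvalue $\omega^a$, wherein $\omega:=e^{2\pi i/q}$. YBP's example, $V=\sigma^z_1$ and $W=\sigma^z_N$, has $q=2$.

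We draw $U$ from one of two ensembles:

- **CUE:** $U$ is Haar-random.
- **COE:** $U=GG^T$, with $G$ Haar-random. Hence $U^T=U$, as for a real Hamiltonian.

Implicit constants depend only on $q$, unless a parameter is declared fixed.

### B. Preparations and measurements

A *preparation* is a circuit on $S$ and a memory $R$, begun in $|0\cdots0\rangle$. Its operations are two-qubit gates and evolutions $U^{\pm1}$ of any $N$ qubits. Measurements and feedback can be included coherently.

The preparation *uses $L$ reversals* if its evolutions split into $L+1$ consecutive *legs* of alternating directions, the last one forward. A leg may contain many evolutions or none. A measurement of $W(t)$ begins with a forward evolution, so $L$ counts the switches made up to that measurement.

A *probe* is a circuit on $S$ and fresh detector qubits. It touches $S$ only through controlled-$V$ and controlled-$W(t)$ operations. Detector qubits are then read, yielding an outcome $x$. The POVM element $M_x(V,W(t))$ is a noncommutative polynomial. Sequences of weak and strong measurements of $V$ and $W(t)$ are probes. A probe's reversals are not counted.

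A *decoder* is a circuit on $R$, followed by a readout $y$. It may be chosen after the probe is announced. In the CUE, it may contain evolutions in any order. In the COE, it contains only gates.

A circuit is *feasible* if it has at most $d^{1/8}$ operations. The gates may depend on $U$ arbitrarily.

### C. The comparison space

Let $\Gamma=\mathbb Z_q*\mathbb Z_q$ be the group generated by $v$ and $w$, subject only to $v^q=w^q=e$. Let $\mathsf v$ and $\mathsf w$ act on $\ell^2(\Gamma)$ by left multiplication. Define

$$\mathcal K_D:=\operatorname{span}\{\,|v^{a_0}w^{a_1}v^{a_2}\cdots\rangle:\ D+1\text{ factors},\ a_i\in\mathbb Z_q\},$$

$$D:=\begin{cases}L&\text{(CUE)},\\ 2L&\text{(COE)}.\end{cases}\tag{2}$$

If $q=2$, then $\mathcal K_D$ is a chain of $2D+2$ sites. Its links alternate between $\mathsf v$ and $\mathsf w$, beginning and ending with $\mathsf v$.

### D. Uncertainty relations with few time reversals

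**Theorem 1.** *Let $U$ be drawn from the CUE or the COE.*

*(i) With probability $1-e^{-\Omega(\sqrt d)}$, the following holds for all $L$ and all feasible preparations that use $L$ reversals. There is a state $\sigma$ on $\mathcal K_D\otimes R'$, for some space $R'$. For each feasible decoder, there is a POVM $\{E_y\}$ on $R'$. For every feasible probe, these satisfy*

$$\Pr(x,y)=\operatorname{Tr}\!\big[\sigma\,M_x(\mathsf v,\mathsf w)\otimes E_y\big]+O(d^{-1/8}).\tag{3}$$

*(ii) Fix $L$ and a state $\sigma$ on $\mathcal K_D$. Some preparation with $L$ reversals and $\mathrm{poly}(N)$ operations achieves $\Pr(x)\to\operatorname{Tr}[\sigma M_x(\mathsf v,\mathsf w)]$ for every fixed probe, in probability as $N\to\infty$.*

Let $\mu_D$ denote the greatest adjacency eigenvalue of a ball of radius $D+1$ in the $q$-regular tree. Define $c_D:=(\mu_D/q)^2$.

**Theorem 2.** *On the event of Theorem 1(i), every feasible preparation that uses $L$ reversals obeys*

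$$H_\alpha(V)+H_\beta\big(W(t)\big)\ge-\log c_D-o(1)\tag{4}$$

*for all conjugate $\alpha,\beta$. The $o(1)$ vanishes uniformly as $N\to\infty$. For single-qubit observables,*

$$c_D=\cos^2\frac{\pi}{2D+4}.\tag{5}$$

*For each fixed $L$, the bound is attained asymptotically at $(\alpha,\beta)=(1/2,\infty)$.*

Theorem 1 is proved in Apps. A and B. The remaining theorems are proved in App. C.

### E. Analysis

**Simple limits:** Without reversals, $c_0=1/q$, the overlap of mutually unbiased observables. Next, $c_1=(2q-1)/q^2$, so the qubit state of Sec. II is optimal in the CUE. As $D\to\infty$, $c_D\to4(q-1)/q^2$. This limit equals one for qubits.

**Cost of certainty:** For qubits, the bound decays as $\pi^2/[(2D+4)^2\ln2]$. Reducing the total entropy below a fixed $\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ reversals at large $N$. No feasible amount of parallelism lowers this cost.

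**Role of the quasiprobability:** Theorem 1 turns the optimal relation for any fixed probes into a minimization over states on $\mathcal K_D$. It covers YBP's higher-point POVMs, when these are built from $V$ and $W(t)$. The optimal states mix operators proportional to $ff^\dagger$, wherein $f$ combines products of $D+1$ projectors. Their statistics are combinations of traces $\operatorname{Tr}(\Pi^V\Pi^{W(t)}\Pi^V\cdots)$. These traces are the higher-point OTOC quasiprobabilities, evaluated on the identity. YBP's quantities therefore determine the optimal bound, and $L$ sets the order needed.

## IV. Application to the weak-measurement POVMs

Let $q=2$. YBP's forward POVM measures $V$ weakly and then $W(t)$ strongly. Their reverse POVM inverts the order. The detector in their simulations has the Kraus operators

$$K_j=\sqrt{p_j}\;e^{-i\phi_j\Pi^V},\qquad \phi_j=\tilde g\,(x_j-x_0),$$

wherein $\Pi^V$ is an eigenprojector of $V$. We fix a detector of this form, with finitely many outcomes and $|\phi_j|\le\pi/2$. YBP's parameters meet the phase condition out to nine standard deviations of their Gaussian.

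Let $H(p)$ denote the Shannon entropy of $\{p_j\}$, and let $h$ denote the binary entropy. Before scrambling, the least possible sum of the two POVMs' Shannon entropies is $2H(p)$.

**Theorem 3.** *Fix $L$ and such a detector, and draw $U$ from the CUE or the COE. Minimize $H(VW(t))+H(W(t)V)$ over the feasible preparations that use $L$ reversals. As $N\to\infty$, the minimum converges in probability to $2H(p)+\Delta$. If $L=0$, then $\Delta=2$. If $L\ge1$, then*

$$\frac12\sum_jp_j\,h(\epsilon_j)\le\Delta\le\sum_jp_j\,h(\epsilon_j),\qquad \epsilon_j:=\sin^2\frac{\phi_j}2\;\sin^2\frac{\pi}{2\lceil D/2\rceil+2}.\tag{6}$$

The leading term of YBP's bound is at most $2H(p)-(N-1)$. For the states considered here, Theorem 3 removes this deficit. It also limits every further improvement. At weak coupling and $L\ge1$, scrambling raises the optimal bound by an amount of order $(\tilde g/L)^2\log(L/\tilde g)$.

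## V. Extension to quantum memory

One entangled memory qubit lets its holder predict either of two anticommuting Pauli operators [12]. Does a large memory do the same for scrambled observables?

Let Bob prepare $SR$ and send $S$ to Alice. She measures $V$ or $W(t)$ and announces which. Bob decodes a guess, $Y$ or $Y'$. Denote his errors, modulo $q$, by $V-Y$ and $W(t)-Y'$.

**Theorem 4.** *On the event of Theorem 1(i), every feasible preparation that uses $L$ reversals, with any two feasible decoders, obeys*

$$H_\alpha(V-Y)+H_\beta\big(W(t)-Y'\big)\ge-\log c_D-o(1)$$

*for all conjugate $\alpha,\beta$. If $q=2$ and Alice chooses uniformly, Bob guesses correctly with probability at most*

$$\cos^2\frac{\pi}{4D+6}+o(1).\tag{7}$$

*For fixed $L$, this value is attained asymptotically without a decoder.*

In the CUE, the optimal probabilities are $0.750$, $0.905$, and $0.950$ for $L=0,1,2$. Reversals performed after Bob releases the system do not help him.

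In the COE, the ban on evolutions in the decoder is necessary. Let $SR$ consist of $N$ Bell pairs. Measuring $W(t)$ on $S$ is equivalent to measuring $W(t)^T=UWU^\dagger$ on $R$. Hence one backward evolution lets Bob guess perfectly. The same transposition underlies the Yoshida–Kitaev decoder [13].

## VI. Discussion

In the random-matrix model, scrambling produces a qubit uncertainty that survives as $N\to\infty$, provided that the number of reversals stays bounded. Each reversal lowers the optimal bound (4) by a known amount. Time-reversal symmetry exactly doubles the effective number of reversals.

The theorems concern circular ensembles and one evolution time. They do not cover a particular local Hamiltonian. Indeed, gates can synthesize $U^\dagger$ for a known, efficiently simulable Hamiltonian, so that setting requires a different way of counting reversals. How the optimal bound develops before the scrambling time also remains open. So do relations for von Neumann entropies conditioned on an unmeasured memory.

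## Appendix A: Recording the evolutions

Let $n=O(d^{1/8})$ exceed the total number of evolutions by at least two. All operator estimates are restricted to polynomial degrees at most $n$. Identity operators on ancillas are suppressed.

### 1. Harmonic polynomials

Let $A$ and $B$ be $d\times d$ matrices of variables, both symmetric in the COE. Let $\mathcal F$ be the space of polynomials in their entries, with $\|f\|^2:=\mathbb E|f(A,B)|^2$. In this expectation, $A$ and $B$ are independent complex Gaussians of density $\propto e^{-\nu d\operatorname{Tr}AA^\dagger}$. We set $\nu=1$ in the CUE and $\nu=1/2$ in the COE.

Let $\mathcal I$ be the ideal generated by the entries of $AB$ and $BA$. Call its orthogonal complement *harmonic*, with projector $\Pi_h$. Define $\Lambda f:=f(U,U^\dagger)$, an element of the ensemble's $L^2$ space.

**Lemma 1.** *$\Lambda$ maps homogeneous harmonic polynomials of different degrees to orthogonal functions. On harmonic polynomials, $\Lambda^\dagger\Lambda=1+O(n^4/d)$.*

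*Proof.* The map $\Lambda$ is equivariant under $A\mapsto C_1AC_2$ and $B\mapsto C_2^\dagger BC_1^\dagger$. Here $C_1$ and $C_2$ are unitary, and $C_2=C_1^T$ in the COE. Both norms are invariant.

The coefficients of a degree-$m$ harmonic polynomial form traceless mixed tensors with $2m$ indices in all. Traceless tensors with $s$ upper and $s'$ lower indices have highest weights whose positive entries sum to $s$ and whose negative entries sum to $-s'$ [14]. Different degrees therefore carry inequivalent representations, which proves orthogonality.

Moreover, no upper index cancels a lower index in such a weight. A highest-weight polynomial $f$ thus involves only a $k\times k$ principal block, with $k\le2m$. Each eigenspace of $\Lambda^\dagger\Lambda$ contains such an $f$. It suffices to compare the two norms of $f$.

The block $Z$ of $U$ has density $\propto\det(1-ZZ^\dagger)^\gamma$ on $\|Z\|\le1$, wherein $\gamma=\nu(d-2k+1)-1$ [15]. With $u:=\operatorname{Tr}ZZ^\dagger$, this unnormalized density lies between $(1-u)_+^\gamma$ and $e^{-\gamma u}$. Both bounds are radial. Let $k'\le k^2$ be the number of independent entries. The integrals of $|f|^2$ against the two bounds have the ratio

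$$\prod_{i=1}^{m+k'}\frac{\gamma}{\gamma+i}=1-O(n^4/d).$$

The same estimate holds for the normalizing integrals. Replacing $\gamma$ with $\nu d$ costs a factor $(\nu d/\gamma)^m=1+O(n^2/d)$. Hence

$$\|\Lambda f\|^2=[1+O(n^4/d)]\;\mathbb E|f(A,A^\dagger)|^2 .$$

Apply Wick's theorem to the last expectation. Contractions within $f$ vanish by tracelessness. The remaining contractions sum to $\|f\|^2$. ∎

Purify the choice of $U$ with an $L^2$ register that begins in the constant function. Identify this register with the harmonic polynomials through the isometric part of $\Lambda$. An evolution then becomes an operator $\mathsf U_{\rm ex}$ on harmonic vectors of $\mathbb C^d\otimes\mathcal F$. This *exact model* reproduces all ensemble-averaged probabilities.

### 2. Graphs

Let $X_0$ and $X_1$ be copies of the computational basis, disjoint in the CUE and identified in the COE. Represent $A_{yx}$ by a *forward edge*, and $B_{xy}$ by a *backward edge*, between $x\in X_0$ and $y\in X_1$. Normalized monomials form an orthonormal basis $|\mathcal G\rangle$ labeled by multigraphs.

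Given $|x,\mathcal G\rangle$, call $y\in X_1$ *fresh* if it touches no edge and is not the vertex $x$. Let $n_y$ count the fresh vertices that share the $W$ eigenvalue of $y$. Define

$$\ell\,|x,\mathcal G\rangle:=\sum_{y\text{ fresh}}(q\,n_y)^{-1/2}\,|y,\ \mathcal G+\text{forward edge }xy\rangle .$$

Define $r$ likewise, with backward edges, $V$ in place of $W$, and $X_0\leftrightarrow X_1$. Each output basis vector determines its input. Hence

$$\ell^\dagger W^a\ell=r^\dagger V^ar=\delta_{a0}\,1\qquad(a\in\mathbb Z_q).\tag{A1}$$

Following [9], set

$$\mathsf U:=\ell(1-rr^\dagger)+(1-\ell\ell^\dagger)r^\dagger .$$

Every vector decomposes orthogonally as $\xi_1+r\xi_2+r\ell\xi_3$, with $r^\dagger\xi_1=\ell^\dagger\xi_2=0$. On this decomposition,

$$\mathsf U(\xi_1+r\xi_2+r\ell\xi_3)=\ell\xi_1+\xi_2 .\tag{A2}$$

So $\mathsf U$ is a contraction. Its adjoint follows from swapping $\ell$ and $r$.

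**Lemma 2.** *On harmonic vectors, $\mathsf U_{\rm ex}-\mathsf U$ and $\mathsf U_{\rm ex}^\dagger-\mathsf U^\dagger$ have norms $O(n^2/\sqrt d)$. So do $\ell^\dagger r^\dagger$ and $r^\dagger\ell^\dagger$.*

*Proof.* Let $\hat A:=\sum_{x,y}|y\rangle\langle x|\otimes A_{yx}$ multiply by the matrix $A$. Define $\hat B$ likewise. Normal ordering gives

$$\hat A^\dagger\hat A=1+O(1/d)+\tfrac1d\,(\text{a sum of at most }2n\text{ index swaps})=1+O(n/d).$$

The fresh terms of $\hat A$ have amplitudes $d^{-1/2}$, so they equal $\ell+O(n/d)$. The other terms have an orthogonal range, in which $y$ has degree at least two. Comparing squared norms yields

$$\hat A=\ell+O(\sqrt{n/d}),\qquad\text{and likewise}\qquad \hat B=r+O(\sqrt{n/d}).\tag{A3}$$

Next, $U\Lambda=\Lambda\hat A$. Since $UU^\dagger=U^\dagger U=1$, $\Lambda$ lowers degrees by two on $\mathcal I$. Therefore $\mathsf U_{\rm ex}$ sends degree $m$ to degree $m+1$ and to degrees at most $m-1$. Its adjoint does too, so only the degrees $m\pm1$ occur.

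By Lemma 1, the raising part is $\Pi_h\hat A+O(n^4/d)$. The lowering part is the adjoint of the raising part of $\mathsf U_{\rm ex}^\dagger$. It equals $\hat B^\dagger+O(n^4/d)$, because $\hat B^\dagger$ preserves harmonicity.

Let $\Psi$ be a harmonic unit vector of definite degree. Set $\Phi:=\hat A(1-\hat B\hat B^\dagger)\Psi$. Since $\hat A\hat B$ maps into $\mathbb C^d\otimes\mathcal I$, we have $\Pi_h\Phi=\Pi_h\hat A\Psi$. The exact model preserves norms, so

$$\|\Pi_h\Phi\|^2=1-\|\hat B^\dagger\Psi\|^2+O(n^4/d).$$

The estimates for $\hat A^\dagger\hat A$ and $\hat B^\dagger\hat B$ give the same expression for $\|\Phi\|^2$. Hence $\|\Phi-\Pi_h\Phi\|=O(n^2/\sqrt d)$, and

$$\mathsf U_{\rm ex}\Psi=\Phi+\hat B^\dagger\Psi+O(n^2/\sqrt d).$$

Harmonicity gives $\hat A^\dagger\hat B^\dagger\Psi=\hat B^\dagger\hat A^\dagger\Psi=0$. Substituting (A3) proves the claims at each degree. The raising and lowering parts each preserve the orthogonality of degrees, so the bounds extend to superpositions. The backward case is symmetric. ∎

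Replacing any number of exact evolutions with $\mathsf U$ or $\mathsf U^\dagger$, starting from the last, thus changes a circuit's final vector by $O(n^3/\sqrt d)=O(d^{-1/8})$.

### 3. Chains

The operators $\mathsf U$ and $\mathsf U^\dagger$ create only forests, since each added edge has a fresh endpoint. A *chain* is a path whose edges alternate between forward and backward. In the CUE, we also require the path to cross forward edges from $X_0$ to $X_1$, and backward edges from $X_1$ to $X_0$.

**Lemma 3.** *Run a preparation that uses $L$ reversals, with $\mathsf U$ in place of $U$. In every graph that appears at the end, each chain that ends with a backward edge has at most $D$ edges.*

*Proof.* Gates do not alter the graph. A forward leg alters it in three ways. It deletes edges, it relabels leaves (through $rr^\dagger$), and it adds forward edges with fresh endpoints.

Such a fresh endpoint acquires no backward edge during the leg. No chain can pass through it along the new edge. So every chain consists of an old chain, possibly empty or relabeled, plus at most one new edge at each end. In the CUE, a new edge points toward its fresh endpoint and can only come last. Backward legs behave symmetrically.

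The first leg creates edges of one type only. After $L\ge1$ legs, chains therefore have at most $L$ edges in the CUE and $2L-1$ in the COE. The final leg is forward. A chain that ends with a backward edge gains no edge from it in the CUE, and at most one in the COE. If $L=0$, no backward edge exists. ∎

## Appendix B: Proof of Theorem 1

**Reading the chain.** We convert the chain attached to $S$ into an element of $\Gamma$, in the manner of a Wold decomposition. Here $\ell$ and $r$ act on $S$ and the graph.

By (A1), $O_V:=1-\sum_aV^arr^\dagger V^{-a}$ is a projector that commutes with $V$. Hence the following *$V$-round* is an isometry:

$$\xi\mapsto\sum_a|a,\text{pop}\rangle\otimes r^\dagger V^{-a}\xi+\frac1{\sqrt q}\sum_a|a,\text{stop}\rangle\otimes O_VV^{-a}\xi .$$

Define a $W$-round with $W$ and $\ell$. Alternate the rounds coherently, beginning with a $V$-round. Halt upon "stop." Halt also upon $(0,\text{pop})$ in any round except the first. Each pop deletes an edge, so $O(n)$ rounds suffice.

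Replace the transcript $(a_0,\dots,a_k)$ with the word $g=v^{a_0}w^{a_1}\cdots$ and a flag. The flag records the last round's type and whether that round popped. The exponents $a_1,\dots,a_{k-1}$ are nonzero. By the uniqueness of reduced words, $g$ and the flag determine the transcript.

We obtain an isometry $J_V$ into $\ell^2(\Gamma)\otimes R'$. The space $R'$ holds the flag, $S$, the graph, and $R$. Beginning with a $W$-round defines $J_W$. The definitions give

$$J_VV=\mathsf vJ_V,\qquad J_WW=\mathsf wJ_W,\tag{B1}$$

$$J_Vr\xi=J_W\xi\ \text{ if }\ell^\dagger\xi=0,\qquad J_W\ell\xi=J_V\xi\ \text{ if }r^\dagger\xi=0.$$

For the second line, note that the first round yields $(0,\text{pop})$ with certainty and that the next round cannot. Combining the second line with (A2) gives $J_W\mathsf U=J_V(1-r\ell\ell^\dagger r^\dagger)$. By Lemma 2 and symmetry,

$$J_W\mathsf U_{\rm ex}=J_V+O(n^2/\sqrt d),\qquad J_V\mathsf U_{\rm ex}^\dagger=J_W+O(n^2/\sqrt d)\tag{B2}$$

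on harmonic vectors.

**The state.** Let $\Psi$ be the vector prepared with $\mathsf U$. Since $V$ and $W$ are diagonal, successive pops retrace a chain that ends with a backward edge. Lemma 3 permits at most $D$ pops, hence at most $D+1$ rounds. Therefore $J_V\Psi\in\mathcal K_D\otimes R'$. Its norm is $1-O(d^{-1/8})$. Normalize it to define $\sigma$.

**The decoder.** Gates on $R$ commute with $J_V$. It remains to treat evolutions on a register $S'\subset R$, in the CUE. There, the bosonic commutation relations give

$$[\hat A_S^\dagger,\hat A_{S'}]=[\hat B_S^\dagger,\hat B_{S'}]=\mathrm{SWAP}/d .$$

Apart from these commutators and their adjoints, the operators on $S$ commute with those on $S'$. By (A3), each round commutes with $\mathsf U_{S'}$ and $\mathsf U_{S'}^\dagger$ up to $O(\sqrt{n/d})$.

Let $\mathsf D$ be the decoder's circuit, run with $\mathsf U$. Summing over rounds and evolutions gives

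$$\|J_V\mathsf D-(1\otimes\mathsf D)J_V\|=O(n^{5/2}/\sqrt d).$$

Set $E_y:=\mathsf D^\dagger|y\rangle\langle y|\mathsf D$. Add $1-\mathsf D^\dagger\mathsf D$ to one outcome, to complete the POVM. This addition has expectation $O(d^{-1/8})$ in $\sigma$.

**The probe.** In the exact model, the probe and decoder commute, so we run the probe last. A controlled-$W(t)$ consists of $U$, a controlled-$W$, and $U^\dagger$. By (B1) and (B2), $J_V$ carries the probe to the same circuit built from $\mathsf v$ and $\mathsf w$. The total error is $O(n^3/\sqrt d)$. This proves (3) for the ensemble average of each fixed experiment.

**All experiments at once.** We use concentration and a union bound, as in [16]. A $\lambda$-Lipschitz function of a Haar unitary, in Hilbert–Schmidt norm, deviates from its mean by $\eta$ with probability at most $2e^{-\Omega(d\eta^2/\lambda^2)}$ [17]. Each $\Pr(x,y)$ is $O(n)$-Lipschitz in $U$, or in $G$ for the COE. Choosing $\eta=d^{-1/8}$ gives the failure probability $e^{-\Omega(\sqrt d)}$.

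Round every gate to precision $1/d$. Up to relabeling of ancillas, only $\exp[O(N^2d^{1/8})]$ combinations of rounded circuits and outcomes exist. A union bound covers them all. Rounding changes the physical and the comparison-space probabilities by $O(d^{-7/8})$. Assign each preparation and decoder the $\sigma$ and $\{E_y\}$ of its rounded version. Part (i) follows.

**Attainability.** First apply (i) to the maximally mixed state, which has $L=0$, with Hadamard tests as probes. Words outside $\langle v\rangle$ have vanishing expectation values on $\mathcal K_0$. Also, $\operatorname{Tr}V^a=0$ for $a\ne0$. We recover asymptotic freeness:

$$\operatorname{Tr}\,g(V,W(t))/d\to\delta_{g,e}\qquad(g\in\Gamma\text{ fixed}).\tag{B3}$$

By mixing, it suffices to prepare a pure state $\sum_gf_g|g\rangle\in\mathcal K_D$. We use a linear combination of unitaries [18]. Store this state in a control register. Controlled on $g$, apply

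$$g(V,W(t))=V^{a_0}U^\dagger W^{a_1}UV^{a_2}\cdots$$

to one half of $N$ Bell pairs. Only the powers of $V$ and $W$ need controls. Then test whether the control is in the uniform superposition.

Upon success, the state is proportional to $ff^\dagger$, with $f:=\sum_gf_g\,g(V,W(t))$. By (B3), this state has the desired limiting statistics, and the success probability tends to $1/\dim\mathcal K_D$. Run $N$ attempts in parallel, and swap a successful one into $S$. The attempts share their legs.

It remains to count reversals. In the CUE with odd $D$, omit the rightmost $U$, which does not affect $ff^\dagger$. For either parity, $D$ alternating evolutions remain, the last one backward. They use $L=D$ reversals.

In the COE, the word contains the evolutions $U_1=U^\dagger$, $U_2=U$, …, $U_{2L}=U$, from left to right. Split the word as $g_1g_2$, with $L$ evolutions in each factor. On Bell pairs, $g_1g_2\otimes1$ acts as $g_1\otimes g_2^T$. The matrices $U$, $V$, and $W$ are symmetric. So apply $U_L,\dots,U_1$ to the first half in legs $1,\dots,L$. Apply $U_{L+1},\dots,U_{2L}$ to the second half in legs $2,\dots,L+1$. The directions agree within each leg, and the last leg is forward. ∎

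## Appendix C: Proofs of Theorems 2–4

Rényi entropies on a fixed alphabet are continuous, uniformly in the order $\alpha\in[1/2,\infty]$. By Theorem 1, it suffices to work in $\mathcal K_D$.

**Theorem 2.** Let $P_a$ and $Q_b$ be the eigenprojectors of $\mathsf v$ and $\mathsf w$. The space $\mathcal K_D$ is invariant under $\mathsf v$. Compress both measurements to $\mathcal K_D$ and apply (1). The overlap is the greatest $\|Q_b\psi\|^2$ over unit vectors $\psi\in P_a\mathcal K_D$. Multiplication by a character of $\Gamma$ preserves $\mathcal K_D$ and shifts $a$ and $b$ arbitrarily. So take $a=b=0$.

The ranges of $P_0$ and $Q_0$ are spanned by the normalized indicators of the cosets $\langle v\rangle g$ and $\langle w\rangle g$. Joining intersecting cosets produces the $q$-regular tree. Adjacent indicators have inner product $1/q$.

The cosets $\langle v\rangle w^{a_1}v^{a_2}\cdots$ that span $P_0\mathcal K_D$ are the endpoints of the length-$D$ walks from one vertex. With their neighbors, they form the ball of radius $D+1$. The overlap is therefore $(\mu_D/q)^2$. If $q=2$, the ball is a path of $2D+3$ vertices, which gives (5).

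A maximizing $\psi$ has $H_{1/2}(\mathsf v)=0$ and $H_\infty(\mathsf w)\le-\log c_D$. It attains the bound. ∎

**Theorem 3.** Let $u_j:=e^{-i\phi_j\Pi^V}$, with $\mathsf v$ in place of $V$. In both POVMs, $j$ has the distribution $p$ in every state. By the chain rule and concavity,

$$\Delta=\min_{\psi\in\mathcal K_D}\sum_jp_j\big[H(\mathsf w)_\psi+H(\mathsf w)_{u_j\psi}\big].$$

On $\mathcal K_0$, $\langle\mathsf w\rangle=0$, so $\Delta=2$. Now let $D\ge1$, $b:=\lceil D/2\rceil$, and $m:=2b+2$.

*Lower bound.* Complete the chain $\mathcal K_D$ to an alternating ring of $2m\ge2D+4$ sites. Give one added link a minus sign. This changes neither $u_j$ on $\mathcal K_D$ nor the compression of $\mathsf w$ to $\mathcal K_D$.

On the ring, $(\mathsf{vw})^m=-1$, and $m$ is even. By Jordan's lemma, the ring splits into qubits. In each, $\mathsf v$ and $\mathsf w$ are spin components separated by an angle $\theta$ with $|\sin\theta|\ge\sin(\pi/m)$.

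The axes of $\mathsf w$ and $u_j^\dagger\mathsf wu_j$ are then separated by an angle $2\eta$, wherein

$$\sin^2\eta=\sin^2(\phi_j/2)\sin^2\theta\in[\epsilon_j,1/2].$$

Hence $\|\mathsf w\pm u_j^\dagger\mathsf wu_j\|\le2\sqrt{1-\epsilon_j}\le2-\epsilon_j$. The less likely outcomes of these two observables thus have probabilities $s,s'\le1/2$ with $s+s'\ge\epsilon_j/2$. Concavity and monotonicity give $h(s)+h(s')\ge h(\epsilon_j/2)\ge h(\epsilon_j)/2$.

*Upper bound.* Let $z:=\mathsf{vw}$ and $|+\rangle:=(|e\rangle+|w\rangle)/\sqrt2$. The vectors $z^k|+\rangle$ are orthonormal, and $\mathsf wz^k|+\rangle=z^{-k}|+\rangle$. Take

$$\psi\propto\sum_{k=1}^{b}\sin\!\Big(\frac{\pi k}{b+1}\Big)\,z^{2k-b-1}|+\rangle .$$

Its words have lengths at most $2b-1\le D$, so $\psi\in\mathcal K_D$. The coefficients are symmetric, so $\mathsf w\psi=\psi$. The weight of $\mathsf v\psi$ on $\mathsf w=-1$ is

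$$\tfrac14\|(z-z^{-1})\psi\|^2=\sin^2\frac{\pi}{2b+2}.$$

Up to a phase, $u_j=\cos(\phi_j/2)\mp i\sin(\phi_j/2)\,\mathsf v$. So $u_j$ flips $\mathsf w$ with probability $\epsilon_j$. ∎

**Theorem 4.** Enlarge $R'$ so that both decoders' POVMs, $\{E_y\}$ and $\{E'_y\}$, are projective. Set $\tau(v):=\sum_y\omega^{-y}E_y$ and $\tau(w):=\sum_y\omega^{-y}E'_y$. These unitaries define a representation $\tau$ of $\Gamma$. Bob's errors are the outcomes of $\mathsf v\otimes\tau(v)$ and $\mathsf w\otimes\tau(w)$.

We apply Fell's absorption principle. The unitary $T:=\sum_g|g\rangle\langle g|\otimes\tau(g)$ preserves $\mathcal K_D\otimes R'$ and satisfies

$$T(\mathsf v\otimes1)T^\dagger=\mathsf v\otimes\tau(v),\qquad T(\mathsf w\otimes1)T^\dagger=\mathsf w\otimes\tau(w).$$

The two error distributions are therefore the outcome distributions of one state on $\mathcal K_D$, namely $\operatorname{Tr}_{R'}(T^\dagger\sigma T)$. The proof of Theorem 2 gives the entropic bound.

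For $q=2$, the success probability is $\frac12+\frac14\langle\mathsf v+\mathsf w\rangle$ in that state. The compression of $\mathsf v+\mathsf w$ is the adjacency matrix of a path of $2D+2$ vertices. Its greatest eigenvalue is $2\cos[\pi/(2D+3)]$, which gives (7). Preparing the top eigenvector and always guessing $0$ attains the bound. ∎
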